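# Minimax Rates for Sobolev Kernel-Based Reinforcement Learning with a Partly Chosen State

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study episodic reinforcement learning with Sobolev rewards and transition densities when the learner sets $d_X$ state coordinates at the start of each episode. The other $d_S$ coordinates are random, with densities bounded above and below, and actions have dimension $d_A$. For smoothness $\nu>0$, finding an $\varepsilon$-optimal setting and policy takes $\widetilde\Theta(\varepsilon^{-2-\kappa})$ episodes, where
$$\kappa=\max\Big\{\frac{d_S+d_A}{\nu+d_S/2},\ \frac{d_X+d_S+d_A}{\nu+(d_X+d_S)/2},\ \frac{d_X+d_\circ}{\nu+d_S/2}\Big\}$$
and $d_\circ$ is the median of $d_A$, $d_S$ and $d_A+d_S/2$. The minimax regret is $\widetilde\Theta(T^{(1+\kappa)/(2+\kappa)})$ whenever $\min\{d_X,d_A\}\le d_S/2$, and in all dimensions when $\nu$ is large. Our algorithm, Sobolev Test-And-Refine (`STAR`), estimates the model at a fine scale only where a cheaper test finds it rough. Adaptivity in the chosen coordinates gives a polynomial gain. Outside the range above, the regret exponent can be strictly larger than the sample complexity predicts.

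## 1 Introduction

Many control problems begin with a decision that then stays fixed, such as the shape of a robot or the capacity of a storage plant. We call this decision the *design*. It is a part of the state that the learner chooses. The rest of the state is random, and a design is worth as much as the best policy that can be run with it.

Kernel models allow such problems to be studied without a parametric form. For Sobolev kernels, Hu and Simchi-Levi (2026) showed that random and chosen coordinates affect the minimax regret differently. A random state rarely visits any given small region, and all regions share one Sobolev norm. As a result, $d_S$ random coordinates raise the effective smoothness from $\nu$ to $\nu_S:=\nu+d_S/2$. With $e(\kappa):=(1+\kappa)/(2+\kappa)$, their exponent for random states is $e_B=e\big((d_S+d_A)/\nu_S\big)$.

In their model the whole state has a bounded density after the first step, so the learner cannot steer into a small region. A design is a third kind of coordinate. It is chosen, like an action, but before the random coordinates are seen. This leads to our question.

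> *What does it cost to learn when part of the state is chosen by the learner and the rest is random?*

**Our Contributions.** We determine the minimax sample complexity, up to logarithmic factors, for all dimensions and all $\nu>0$. We also determine the minimax regret outside one explicit parameter region. There are three consequences.

1. *Design coordinates can be free.* If $d_A\ge2\nu$ and $d_X\le d_S/2$, the regret exponent is $e_B$, as if the best design were known. If $d_A\le2\nu$ and $d_X\le d_S/2$, it is $e_B$ with $d_S+d_X$ in place of $d_S$, as if the design were random.
2. *Testing enters the rate.* For large $d_X$, the main cost is deciding which designs deserve to be learned. Choosing the designs nonadaptively is polynomially worse for every parameter choice.
3. *Regret and sample complexity can separate.* For some parameters, every algorithm has regret polynomially larger than $T^{e(\kappa)}$.

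## 2 Related Works

**Kernel-Based RL and Bandits.** Yang et al. (2020) and Maran et al. (2024) bound regret through the joint dimension of states and actions. The closest work is Hu and Simchi-Levi (2026). We borrow their smoothness assumptions, their bump functions, and their observation that local approximation errors share one Sobolev norm. Their theorem does not cover a design, which has no transition density.

For Matérn bandits in dimension $d$, the exponent is $\kappa=d/\nu$ (Scarlett et al., 2017). Nonadaptive sampling attains it (Vakili et al., 2021), and the regret exponent is $e(d/\nu)$ (Li and Scarlett, 2022). Both of these properties fail in our model.

**Two-Stage Optimization.** At horizon one our objective is $\max_x\mathbb E_s\max_a r(x,s,a)$, a stochastic program with recourse. Buckingham et al. (2024) study it under a Gaussian process prior, with a simulator in which $s$ can be chosen, and prove consistency. Our learner cannot choose $s$, and our lower bounds depend on this restriction.

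**Adaptive Sampling and Testing.** Heinrich (2023a,b) proves polynomial gains from adaptivity for parametric integration and mixed-norm approximation with exact function values. Our algorithm follows his outline: decompose into levels, estimate the size of each slice by subsampling, and spend the budget on large slices. Noise, random states and the cost of bad actions require different tests and a different sampling plan.

Our two tests adapt the classical tests for dense and sparse signals (Ingster and Suslina, 2003). One lower bound uses moment matching, as do Lepski et al. (1999) for $L_1$ norms and Raskhodnikova et al. (2009) for distinct elements. Phased elimination and the averaging argument of Lemma D.1 are standard (Lattimore and Szepesvári, 2020).

**Notations.** We write $|\cdot|$ for Euclidean norm and for Lebesgue measure. Constants $c,C>0$ may change between occurrences and depend only on the model-class parameters, including $H$. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ also hide logarithmic factors.

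## 3 Sobolev Kernel-Based Reinforcement Learning with a Design

Let $\mathcal X,\mathcal S,\mathcal A$ be unit cubes of dimensions $d_X,d_S,d_A\ge1$. Put $d=d_X+d_S+d_A$, $\mathcal Z=\mathcal X\times\mathcal S\times\mathcal A$ and $\tau=\nu+d/2$. The Sobolev space $H^\tau(\mathcal Z)$ is, up to equivalent norms, the RKHS of a Matérn kernel of smoothness $\nu$.

In each episode the learner chooses $x\in\mathcal X$, and $s^1$ is then drawn from a density $P^0$. At step $h\le H$ the learner sees $s^h$ and chooses $a^h$. Write $z^h=(x,s^h,a^h)$. It receives $R^h\in[0,1]$ with mean $r^h(z^h)$ and, if $h<H$, a next state with density $P^h(\cdot\mid z^h)$. Given the past, the law of this observation depends only on $(h,z^h)$. All rewards and densities are unknown.

**Assumption 3.1.** For all $h\ge1$ and $s'$, $\|r^h\|_{H^\tau}\le B_r$ and $\|P^h(s'\mid\cdot)\|_{H^\tau}\le B_p$. Here $B_r>0$ and $B_p\ge\|\mathbf 1\|_{H^\tau}$.

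**Assumption 3.2.** All densities, including $P^0$, take values in $[b,1/b]$ for some $b\in(0,1]$.

Hu and Simchi-Levi need no lower bound on the densities, although the transitions in their hard instances satisfy one.

Let $J(x,\pi)$ be the expected total reward of design $x$ and policy $\pi$. Put $J^*(x)=\sup_\pi J(x,\pi)$ and $J^*=\sup_xJ^*(x)$.

**Definition 3.1.** The sample complexity $n^*(\varepsilon)$ is the least $n$ for which some algorithm uses at most $n$ episodes and, in every model satisfying the assumptions, returns $(\hat x,\hat\pi)$ with $J(\hat x,\hat\pi)\ge J^*-\varepsilon$ with probability at least $2/3$. The minimax regret $\mathrm{Reg}^*(T)$ is the minimax value of $\mathbb E\sum_{t\le T}[J^*-J(x_t,\pi_t)]$.

**Main Result.** Let $d_\circ=\max\{d_A,\min\{d_S,d_A+d_S/2\}\}$, and define
$$\kappa_1=\frac{d_S+d_A}{\nu_S},\quad \kappa_2=\frac d{\nu_S+d_X/2},\quad \kappa_3=\frac{d_X+d_\circ}{\nu_S},\quad \bar\kappa_3=\frac{d_X+d_A+d_S/2}{\nu_S}.$$
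With $\kappa=\max\{\kappa_1,\kappa_2,\kappa_3\}$ and $\bar\kappa=\max\{\kappa_1,\kappa_2,\bar\kappa_3\}$, we prove
$$n^*(\varepsilon)=\widetilde\Theta(\varepsilon^{-2-\kappa}),\qquad \widetilde\Omega(T^{e(\kappa)})\le\mathrm{Reg}^*(T)\le\widetilde O(T^{e(\bar\kappa)}).$$
The regret bounds match under any one of the following conditions:

- $d_A\le d_S/2$, which gives $\bar\kappa_3=\kappa_3$;
- $d_X\le d_S/2$, which gives $\bar\kappa_3\le\kappa_1$;
- $\nu_Sd_S\ge d_X(d-d_S/2)$, which gives $\bar\kappa_3\le\kappa_2$.

Every term is needed. We have $\kappa_1\ge\kappa_2$ exactly when $d_A\ge2\nu$. The term $\kappa_2$ dominates for large $\nu$, and $\kappa_3$ dominates for large $d_X$.

## 4 `STAR`: Overview and Local Probes

`STAR` eliminates bad designs and actions in phases. Its main subroutine estimates a Bellman backup on the surviving points while sampling only from those points.

**Discretization.** Fix a large budget parameter $T$, and put $L=\lceil\ln^2T\rceil$ and $\lambda=T^{-6\tau/\nu_S}$. An event is *negligible* if its probability is at most $T^Ce^{-cL}$. For $V:\mathcal S\to[0,H-h]$, write
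$$\mathcal B^hV(z)=r^h(z)+\int V(s')P^h(s'\mid z)\,ds',$$
with the integral omitted at $h=H$.

We compete against designs and actions on grids $\mathcal X_0,\mathcal A_0$, and round each state to the center of a small dyadic cube, its *atom*. By Lemma A.1(i) and backward induction, a mesh of size $T^{-C}$ changes $J^*$ by at most $1/T$ and each backup by at most $\sqrt\lambda$. We also take atoms much smaller than every state set used below. All features, estimates and policies depend on a state only through its atom, so every union bound has polynomially many terms.

**The estimation task.** Fix a step $h$ and an allowed set $Z\subseteq\mathcal X_0\times\mathcal S\times\mathcal A_0$. Each design has a default policy $\pi_x$ and a continuation $V_x$. We want to estimate $\mathcal B^hV_x(x,s,a)$ on $Z$. An episode with design $x$ follows $\pi_x$, except that at step $h$ it may make a *query*: it takes a prescribed action and records $(R^h,s^{h+1})$. One query supplies the response $Y(V)=R^h+V(s^{h+1})$ for every $V$.

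**Cells.** At level $j$, where $2^j\le T^{3/\nu_S}$, partition $\mathcal Z$ into dyadic cells $Q=X\times S\times A$ of side $2^{-j}$. The cells with a common $X$ form a *slab*. A slab has $m=2^{jd_S}$ rows $S$ and $K=2^{jd_A}$ columns $A$. Let $\phi(z)\in[0,1]^D$ contain the monomials of degree at most $\lceil\tau\rceil$ in each variable, after rescaling $Q$ to the unit cube.

**Probes.** A *slot* in $Q$ is a set $\{(x,s,a(s)):s\in E\}\subseteq Q$ with a single design $x$. Its measure is $|E|$. A sample from it is a query whose state has the law of $s^h$ under $(x,\pi_x)$, conditioned on $E$. A *list* consists of at most $L$ slots in one cell. A *probe* takes independent samples $z_i$, one per slot, and returns
$$\hat p(z;V)=\phi(z)^\top G^{-1}\sum_i\phi(z_i)Y_i(V),\qquad G=\lambda I+\sum_i\phi(z_i)\phi(z_i)^\top.$$
The list *covers* $z\in Q$ if $\phi(z)^\top G^{-1}\phi(z)\le C_1$ for every choice of one point per slot. The constant $C_1\ge1$ is fixed in the proof of Lemma 5.1.

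**Lemma 4.1.** There are numbers $\omega_Q$, nondecreasing under inclusion of cells, with $\sum_{Q\text{ of level }j}\omega_Q^2\le C2^{-2j\nu}$ and the following property. If a list in $Q$ covers $z$, then for every $V$,
$$|\hat p(z;V)|\le L,\qquad |\mathbb E\hat p(z;V)-\mathcal B^hV(z)|\le L\omega_Q.$$

## 5 `STAR`: List Construction

The design is chosen before the state is seen. Slots can therefore be sampled efficiently only if many of them share a design. The next lemma arranges this for an arbitrary allowed set. Fix $\delta\in[T^{-2},1]$.

**Lemma 5.1.** Each level has at most $L^2$ *types* $(k,u)$, with $1\le k\le K$ and $u\le1/m$. For each slab and type, one can construct a list in every cell, with all slots contained in $Z$, such that:

(a) The slots of type $(k,u)$ have measure $u$ and split into at most $LmKu/(\delta k)$ *batches*. The slots in a batch share a design, and each state belongs to at most $k$ of them.

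(b) For each grid design $x$ in the slab, there is an exceptional set of states of measure at most $CL^2\delta$. Outside it, each $(x,s,a)\in Z$ is labelled by a type whose list covers it. For this $x$, the points labelled $(k,u)$ lie in at most $2k/u$ cells, and within each cell their states have measure at most $Cu$.

If slots need not lie in $Z$, a single type with $k=K$ suffices. We call this the *unrestricted* case.

**Lemma 5.2.** Fix a slab, a type at its level, and a type at the next level. Let $k$ be the smaller of their first components. Retain each cell of the slab independently with probability $p\ge1/k$. A *pass* consists of independent probes of all retained cells and their children. In expectation it takes $\widetilde O(pmK)$ queries and $\widetilde O(pmK/\delta)$ episodes.

## 6 `STAR`: Testing, Refinement, and Elimination

Fix $\gamma,\delta\le1$ with $\gamma\delta\ge T^{-2}$. Let $j_{\max}$ be the least $j$ with $2^{-j\nu_S}\le\gamma\delta$. For a labelled point $z=(x,s,a)$, let $p_j(z)=\mathbb E\hat p(z;V_x)$, using the list named by its level-$j$ label.

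### 6.1 Testing a Slab

Fix a slab at level $j<j_{\max}$ and a pair of types at levels $j$ and $j+1$. Let $(k,u)$ be the type with the smaller first component. For a design $x$, call $(x,s,a)$ *relevant* if it carries both labels.

For each cell $Q$, choose a spanner (Lemma A.2) of the relevant points in each child of $Q$. Let $\theta_Q(x)$ be the vector of values of $p_{j+1}-p_j$ at these spanner points. Then
$$\max_{z\in Q\text{ relevant}}|p_{j+1}(z)-p_j(z)|\le C|\theta_Q(x)|\le C'L\omega_Q.\tag{1}$$
A pass gives unbiased estimates of these vectors. They have norm at most $CL$ and are independent across cells.

Put $n=\delta/u$. Call $x$ *rough* if at least $n$ cells have $|\theta_Q(x)|\ge\gamma$. Retain cells with probability
$$p=\min\{1,\max\{1/k,L/n\}\},$$
using one retained set for all passes and all $x$. There are two tests.

*Sparse test.* Average $\lceil L^4/\gamma^2\rceil$ passes. Flag the slab if, for some $x$, at least $pn/2$ of the averaged vectors have norm at least $\gamma/2$.

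*Dense test.* Put $W_0=pn\gamma^2/2$. Form two independent averages $\bar\theta,\bar\theta'$ of $\lceil L^3/(W_0\sqrt u)\rceil$ passes each, and compute $\sum_{Q\text{ retained}}\langle\bar\theta_Q(x),\bar\theta'_Q(x)\rangle$. Repeat $L$ times. Flag the slab if the median is at least $W_0/2$ for some $x$.

Use the dense test when $p=1/k$ and $k\le\sqrt m$, and the sparse test otherwise.

**Lemma 6.1.** Outside a negligible event, the slab is flagged if it contains a rough design. Up to a negligible term, the probability of a flag is at most
$$CL^2\sum_{Q\text{ in the slab}}\omega_Q^2\big/(\delta m\gamma^2).$$
In expectation the test takes $\widetilde O(\Gamma/(\delta\gamma^2))$ queries and $\widetilde O(\Gamma/(\delta\gamma)^2)$ episodes. Here $\Gamma=K\sqrt m$ in general, and $\Gamma=K+\min\{m,K\sqrt m\}$ in the unrestricted case.

### 6.2 Refining Flagged Slabs

Test every slab with every pair of types. For the level-zero slab and every flagged slab, run $\lceil L^4/\gamma^2\rceil$ new passes with $p=1$ for every pair of types. With bars denoting the resulting averages, set
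$$\hat f(z)=\bar p_0(z)+\sum_{j:\ \text{the level-}j\text{ slab of }z\text{ is flagged}}\big(\bar p_{j+1}(z)-\bar p_j(z)\big).\tag{2}$$
Set $\hat f=0$ at points missing a label, and clip $\hat f$ to $[0,H-h+1]$.

For $1/T\le\eta\le g\le H$, let $\textsf{Estimate}(Z,g,\eta)$ denote this procedure with $\gamma=g/(C_2L)$ and $\delta=\eta/(C_2L^5g)$, where $C_2$ is a large constant.

**Proposition 6.1.** Outside a negligible event, for every $x$, the set of states $s$ at which some $(x,s,a)\in Z$ has $|\hat f-\mathcal B^hV_x|>g$ has measure at most $\eta/g$. In expectation, the procedure takes $\widetilde O(\eta^{-2-\bar\kappa})$ episodes and $\widetilde O(\eta^{-1-\bar\kappa}/g)$ queries. In the unrestricted case, $\kappa$ replaces $\bar\kappa$.

### 6.3 Elimination

**Algorithm 1: one phase of `STAR`.** The inputs are an accuracy $\eta$, a set $\mathcal X'\subseteq\mathcal X_0$, and default policies. Set $\hat V_x^{H+1}=0$. Let $g_i=H2^{-i}$, and let $I$ be the largest $i$ with $g_i\ge\eta$.

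1. For $h=H,\dots,1$, put $V_x=\hat V^{h+1}_x$ and $Z_0=\mathcal X'\times\mathcal S\times\mathcal A_0$. For $i=0,\dots,I$:
   - Compute $\hat f_i=\textsf{Estimate}(Z_i,g_i,\eta)$ and $M_i(x,s)=\max_{a:(x,s,a)\in Z_i}\hat f_i(x,s,a)$.
   - Set $Z_{i+1}=\{z\in Z_i:\hat f_i(z)\ge M_i(x,s)-2g_i\}$.
   - Set $v_0=M_0$. For $i\ge1$, let $v_i$ be $M_i$ clipped to $[v_{i-1}-3g_i,v_{i-1}+3g_i]$.

   Set $\hat V_x^h=v_I(x,\cdot)$, and let $\hat\pi_x^h$ choose any action remaining in $Z_{I+1}$.
2. Run $\lceil\eta^{-2}\rceil$ default episodes with a design in $\mathcal X'$. Let $\hat J(x)$ be the average of $\hat V_x^1$ over their initial states.
3. Keep the designs with $\hat J(x)\ge\max_{\mathcal X'}\hat J-2C_3L\eta$, where $C_3$ is a large constant. Their new default policies are $\hat\pi_x$.

To minimize regret, start with $\mathcal X_0$ and arbitrary policies. Run phases $\eta=1,1/2,\dots$ until $\eta\le T^{-1/(2+\bar\kappa)}$, and then repeat any surviving pair. To find an $\varepsilon$-optimal pair, set $T=\lceil\varepsilon^{-2}\rceil$ and run one unrestricted phase on $\mathcal X_0$ with $\eta=c\varepsilon/L$ and a constant default action.

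## 7 Theoretical Guarantee

All statements concern sufficiently small $\varepsilon$ and sufficiently large $T$.

**Theorem 7.1.** `STAR` gives $n^*(\varepsilon)=\widetilde O(\varepsilon^{-2-\kappa})$ and $\mathrm{Reg}^*(T)=\widetilde O(T^{e(\bar\kappa)})$.

**Upper-bound intuition.** At cell width $w$, learning a slab costs $mK/\varepsilon^2$ episodes. The shared norm allows only $w^{2\nu_S}/\varepsilon^2$ of the $w^{-d_X}$ slabs to be rough. The learning cost is largest either when one slab is rough or when all are, which gives $\kappa_1$ and $\kappa_2$.

Testing a slab is cheaper. Suppose each row hides one signal of size $\varepsilon$, and we pick a random column in each row. We hit about $m/K$ signals. Measuring every picked entry costs $m/\varepsilon^2$ episodes, while a quadratic statistic detects their total energy in $K\sqrt m/\varepsilon^2$ episodes. At least $K$ entries must be picked to hit any signal. These three costs give $d_\circ$. In regret minimization, elimination may leave few allowed columns at each design, and we only guarantee the cost $K\sqrt m/\varepsilon^2$.

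**Theorem 7.2.** The following hold even with uniform states and with rewards only at step one.

(a) $n^*(\varepsilon)=\widetilde\Omega(\varepsilon^{-2-\kappa})$ and $\mathrm{Reg}^*(T)=\widetilde\Omega(T^{e(\kappa)})$.

(b) An algorithm that fixes its sequence of designs in advance needs $\Omega(\varepsilon^{-2-d/\nu_S})$ episodes, even if it chooses actions adaptively. We always have $d/\nu_S>\bar\kappa$.

(c) If $d_X\ge d_A$ and $\nu>2$, then $\mathrm{Reg}^*(T)=\Omega(T^{e(\kappa_4)})$, where
$$\kappa_4=\frac{d_X+d_S/2+d_A(\nu-2)/\tau}{\nu_S}.$$

For $(d_X,d_S,d_A,\nu)=(4,1,1,9)$ we have $\kappa=60/114$ and $\kappa_4=61/114$. The regret formula $T^{e(\kappa)}$ therefore cannot hold for all parameters.

**Lower-bound intuition.** For $\kappa_1$, the best design is known and each row hides a good action. For $\kappa_3$, one slab is rough and the learner must find it. For $\kappa_2$, every slab has good actions, but in the best slab they occupy more rows. The learner cannot concentrate its visits on a few rows, so it must read nearly a whole slab, up to logarithmic factors, to see the difference. In (c), a smooth penalty leaves only a few affordable columns at each design, which makes the sparse test expensive.

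## 8 Discussion

Choosing part of the state adds a testing problem to Sobolev reinforcement learning, and its difficulty appears in the minimax exponent. The sample complexity is determined for all parameters under Assumptions 3.1 and 3.2.

We have not determined the regret exponent when $\min\{d_X,d_A\}>d_S/2$ and $\nu_Sd_S<d_X(d-d_S/2)$. Theorem 7.2(c) suggests that it depends on how thin the near-optimal set of a smooth function can be. We also leave open whether the lower bound on the densities can be removed, and we have not tracked the dependence of constants on $H$ and $d$.

## Appendix A Mathematical Tools

Fix a smooth $\chi:\mathbb R\to[0,1]$, supported in $(-1/2,1/2)$ and equal to one on $[-1/4,1/4]$. For a cube $Q$, let $\psi_Q$ be the tensor power of $\chi$, shifted and scaled to $Q$. Let $\mathrm{dist}_Q(f)$ be the uniform distance on $Q$ from $f$ to the polynomials of Section 4.

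**Lemma A.1.** Partition $\mathcal Z$ into cubes $Q$ of side $w$.

(i) Functions in a bounded subset of $H^\tau$ are uniformly Hölder continuous.

(ii) $\sum_Q\mathrm{dist}_Q(f)^2\le Cw^{2\nu}\|f\|_{H^\tau}^2$.

(iii) $\|\sum_Q\theta_Q\psi_Q\|_{H^\tau}\le Cw^{-\nu}|\theta|$. For $F\ge1$, $\|\sin^2(2\pi(Fx_i-a_i))\|_{H^\tau}\le CF^\tau$.

Part (i) is the Sobolev embedding (Adams and Fournier, 2003). For (ii), the embedding and the Bramble–Hilbert lemma (Dupont and Scott, 1980) give $\mathrm{dist}_Q(f)\le Cw^\nu|f|_{H^\tau(Q)}$ after scaling. The squared Sobolev–Slobodeckij seminorms of disjoint cubes sum to at most that of $\mathcal Z$. Part (iii) follows by differentiating at the two neighboring integer orders and interpolating, as in Hu and Simchi-Levi (2026).

**Lemma A.2 (Awerbuch and Kleinberg, 2008).** A finite set of points has a subset $z_1,\dots,z_{D'}$ with $D'\le D$, called a *spanner*, such that $|q(z)|\le\sum_i|q(z_i)|$ for every $z$ in the set and every $q$ in the span of $\phi$.

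**Lemma A.3 (Nisan and Szegedy, 1994; Bogdanov et al., 2016).** For every $k\ge1$ there are $\ell\le Ck^2$ and laws $D_0,D_1$ on $\{0,1\}^\ell$ that agree on every set of at most $k$ coordinates and satisfy $D_0(\{0^\ell\})-D_1(\{0^\ell\})\ge1/2$.

This is the linear-programming dual of the fact that approximating OR on $\ell$ bits within $1/3$ requires degree $\Omega(\sqrt\ell)$.

## Appendix B Proofs in Sections 4–6

**Proof of Lemma 4.1.** Set
$$\omega_Q=\sqrt\lambda+\mathrm{dist}_Q(r^h)+H\int\mathrm{dist}_Q\big(P^h(s'\mid\cdot)\big)\,ds'.$$
The sum bound follows from Lemma A.1(ii), Minkowski's inequality and $\lambda\le2^{-2j\tau}$.

Let $f=\mathcal B^hV$. Since $\mathrm{dist}_Q$ is a seminorm, we can write $f=\phi^\top\beta+\xi$ on $Q$ with $|\xi|\le\omega_Q$, including the rounding error. The best approximating polynomial is bounded by $2H$, so $|\beta|\le C$.

Put $c_i=\phi(z)^\top G^{-1}\phi(z_i)$. Coverage gives $\sum_ic_i^2\le C_1$, hence $\sum_i|c_i|\le\sqrt{C_1L}$. This bounds $|\hat p|$. Conditionally on the sampled points, the bias is
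$$\sum_ic_i\xi(z_i)-\xi(z)-\lambda\phi(z)^\top G^{-1}\beta.$$
The last term is at most $\sqrt{C_1\lambda}\,|\beta|$ in absolute value. The total is at most $C\sqrt L\,\omega_Q\le L\omega_Q$. ∎

**Proof of Lemma 5.1.**

*Adding a slot.* For each type, every cell keeps a matrix $\Sigma$, initially $\lambda I$. We maintain $G\succeq\Sigma$ for every choice of points from the slots. Call $z$ *open* if $|\Sigma^{-1/2}\phi(z)|>1$. Points that are not open are covered.

Partition the unit sphere of $\mathbb R^D$ into $n_0$ classes of diameter at most $1/(8D)$, with $n_0$ a power of two. Suppose all points of a new slot are open, and the directions of their vectors $\Sigma^{-1/2}\phi(z)$ lie in one class with representative $v$. Any unit vector $v'$ in that class satisfies $I+v'v'^\top\succeq(1-\frac1{4D})(I+vv^\top)$. The invariant is therefore preserved by
$$\Sigma\leftarrow\big(1-\tfrac1{4D}\big)\Sigma^{1/2}(I+vv^\top)\Sigma^{1/2}.$$
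This multiplies the determinant by at least $3/2$. After $\ell$ slots, $(3/2)^\ell\lambda^D\le\det G\le(\lambda+\ell)^D$, so $\ell\le C\ln T\le L$.

*Forming batches.* The types are $(k,u_i)$, where $k\in\{1,2,4,\dots,K\}$, $u_i=2^{-i}/(n_0m)$, and $1\le i\le\lceil\log_2(2K/\delta)\rceil$. Treat each type $(k,u)$ separately.

The *packing* for a design $x$ starts with load zero at every state and visits each cell of the slab once. At cell $Q$, consider the states of load less than $k$ that have an open point $(x,s,a)\in Z\cap Q$. If their measure is at least $n_0u$, choose one such point for each state. By pigeonhole, some of these points form a slot of measure $u$ with a single direction class. Propose this slot, add one to the load of its states, and call $Q$ *packed*.

If at least $\delta k/u$ cells are packed, accept the proposed slots as a batch and update their matrices. Otherwise discard them. Repeat until no design has an acceptable packing. There are at most $LmK$ slots in total, which proves termination and (a).

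At termination, the discarded packing for any $x$ has three properties:

- Fewer than $\delta k/u$ cells are packed.
- The *saturated* states, those of load $k$, have measure less than $\delta$.
- In each unpacked cell, the unsaturated states with an open allowed point have measure less than $n_0u$.

*Assigning labels.* Fix $x$ and process $i=1,2,\dots$ in order. After stage $i$, we require that in every cell the nonexceptional states with an unlabelled allowed point have measure at most $n_0u_i$. This holds initially because $n_0u_0=1/m$.

At stage $i$, declare the saturated states of all types $(k,u_i)$ exceptional. Their measure is at most $L\delta$. In cells packed at $k=1$, declare all states that still have an unlabelled point exceptional. This adds at most $(\delta/u_i)\cdot2n_0u_i=2n_0\delta$. In every other cell, take the largest $k$ at which it is unpacked. Give the label $(k,u_i)$ to its remaining points that are not open for that type. The third property restores the requirement.

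A cell using the label $(k,u_i)$ with $k<K$ is packed at $2k$, so there are at most $2k/u_i$ such cells. For $k=K$, use $mK\le k/u_i$. In each cell the newly labelled states have measure at most $2n_0u_i$. After the last stage, the remaining states have total measure at most $mKn_0u_i\le\delta$, and we declare them exceptional. This proves (b).

*The unrestricted case.* In the rescaled cell, fix an interior tensor grid of $D$ interpolation nodes. Replace the state component of each node by a dyadic cube that contains it and has a small constant side. By continuity, every choice of points from these $D$ slots gives $G\succeq cI$. For a suitable constant $C_1$, the whole cell is covered. Corresponding slots across a slab share a design. They form $D$ batches with $k=K$ and $u=c'/m$, and both assertions follow. ∎

**Proof of Lemma 5.2.** The expected number of retained slots is at most $CLpmK$. Consider a batch of one of the two types, say $(k_1,u_1)$. Let $k'$ be the largest number of its retained slots that contain one atom. For each atom, this count is stochastically at most $2^d\,\mathrm{Bin}(k_1,p)$. Since $pk_1\ge1$, Chernoff's inequality and a union bound give $\mathbb Ek'\le CLpk_1$.

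Run episodes with the design of the batch. On seeing $s^h$, select at most one slot, giving each retained slot containing $s^h$ probability $1/k'$. Query the selected slot if it has not yet been sampled. Conditionally on the sequence of selections, the samples are independent and have the required laws.

Each slot is selected with probability at least $bu_1/k'$ per episode. The expected time to sample all of them is therefore at most $CL\,\mathbb Ek'/u_1$. Multiplying by the number of batches gives $CL^3pmK/\delta$. ∎

**Proof of Lemma 6.1.** Fix $x$ and let $W=\sum_{Q\text{ retained}}|\theta_Q(x)|^2$. We discard negligible events throughout. Either $p=1$ or $pn\ge L$. Hence, if $x$ is rough, at least $pn/2$ cells with $|\theta_Q(x)|\ge\gamma$ are retained, and $W\ge W_0$.

In the sparse test, Hoeffding's inequality makes every average accurate to $\gamma/4$. A rough design thus causes a flag, and a flag caused by $x$ implies $W\ge pn\gamma^2/32$.

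In the dense test $p=1/k$, so by Lemma 5.1(b) at most $CL/u$ retained cells have relevant points. With $t$ passes per average, the statistic has mean $W$ and variance at most
$$CL^2W/t+CL^5/(ut^2)\le C(W+W_0)^2/L.$$
By Chebyshev's inequality and repetition, the median is within $(W+W_0)/8$ of $W$. A rough design causes a flag, and a flag caused by $x$ implies $W\ge W_0/3$.

By (1), any flag therefore implies $CL^2\sum_{Q\text{ retained}}\omega_Q^2\ge pn\gamma^2$. This event does not depend on $x$. Markov's inequality and $n\ge\delta m$ give the probability bound.

We count queries using Lemma 5.2.

- If $p\ne1/k$, then $p\le L/(\delta m)$, and the sparse test takes $\widetilde O(K/(\delta\gamma^2))$ queries.
- If $p=1/k$ and $k>\sqrt m$, it takes $\widetilde O(mK/(k\gamma^2))$ queries.
- The dense test takes $\widetilde O(1+k\sqrt u/(\delta\gamma^2))$ passes, hence $\widetilde O(mK+K\sqrt m/(\delta\gamma^2))$ queries. The second term dominates, since $\sqrt m\le2^{j\nu_S}\le1/(\gamma\delta)$.

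These bounds give $\Gamma=K\sqrt m$. Substituting $k=K$ gives the unrestricted bound. The bounds on episodes are $1/\delta$ times larger. ∎

**Proof of Proposition 6.1.** Fix $x$ and remove three sets of states.

1. The exceptional states of Lemma 5.1, at all levels, have measure at most $CL^3\delta$.
2. At an unflagged level, $x$ is not rough for any pair of types. For each pair, remove the relevant states of the fewer than $\delta/u$ cells with $|\theta_Q(x)|\ge\gamma$. These have measure at most $C\delta$. Over all levels and pairs, the total is at most $CL^5\delta$.
3. Remove the rows that contain a level-$j_{\max}$ cell with $\omega_Q>\gamma$. By Lemma 4.1, their measure is at most $C2^{-2j_{\max}\nu_S}/\gamma^2\le C\delta$.

At a remaining point, compare (2) with $p_{j_{\max}}=p_0+\sum_j(p_{j+1}-p_j)$. Each omitted increment is at most $C\gamma$ by (1). Outside a negligible event, each average in (2) is accurate to $\gamma$. Also $|p_{j_{\max}}-\mathcal B^hV_x|\le L\gamma$. The error is thus at most $CL\gamma\le g$, outside a set of measure $CL^5\delta\le\eta/g$.

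For the cost, put $\zeta=\gamma\delta=\eta/(C_2^2L^6)$. Write $2^j=\zeta^{-y}$, where $0\le y\le1/\nu_S$. Testing all slabs at level $j$ takes $\widetilde O(2^{jd_X}\Gamma\zeta^{-2})$ episodes. This is $\widetilde O(\zeta^{-2-\bar\kappa_3})$ in general and $\widetilde O(\zeta^{-2-\kappa_3})$ in the unrestricted case.

By Lemmas 4.1 and 6.1, the expected number of flagged slabs at level $j$ is $\widetilde O(\min\{2^{jd_X},2^{-2j\nu_S}\zeta^{-2}\})$. Refining one takes $\widetilde O(mK\zeta^{-2})$ episodes. The product is $\widetilde O(\zeta^{-2-q(y)})$, where
$$q(y)=\min\{yd_X,\,2-2y\nu_S\}+y(d_S+d_A).$$
This function increases up to its only breakpoint, $y=1/(\nu_S+d_X/2)$, where it equals $\kappa_2$. It is then linear, with $q(1/\nu_S)=\kappa_1$. Summing over levels proves the episode bound. All query bounds are smaller by the factor $\delta\le\eta/g$. ∎

## Appendix C Proof of Theorem 7.1

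Optimal values here refer to the problem restricted to the design and action grids. Write $\Delta^h=V_*^h-Q_*^h\ge0$. Negligible events contribute $o(1)$ to the expected regret, and we exclude them.

**Accuracy of a phase.** Fix $h$ and $x$, and put $f=\mathcal B^h\hat V_x^{h+1}(x,\cdot,\cdot)$. Say that $s$ *fails* at stage $i$ if $|\hat f_i-f|>g_i$ at one of its actions in $Z_i$. No state fails at stage zero. Define
$$\mathrm{err}_i(s)=8\sum_{i'<i}g_{i'}\mathbf 1\{s\text{ fails at stage }i'\}.$$
Proposition 6.1 gives $\int\mathrm{err}_i\le8L\eta$.

Suppose $s$ has not failed before stage $i\ge1$. By induction, a maximizer of $f(s,\cdot)$ remains in $Z_i$, and every action in $Z_i$ is within $4g_{i-1}=8g_i$ of the maximum. Clipping has had no effect, so $|v_{i-1}-\max_af|\le2g_i$. Later updates move $v$ by at most $6g_i$ in total. Applying these facts at the first failure, if there is one, gives
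$$\max_{a'}f(s,a')-f(s,a)\le8g_i+\mathrm{err}_i(s)\ \text{ on }Z_i,\qquad |\hat V_x^h-\max_af|\le8\eta+\mathrm{err}_{I+1}.$$

Assumption 3.2 gives $\|f-Q_*^h(x,\cdot,\cdot)\|_\infty\le b^{-1}\|\hat V_x^{h+1}-V_*^{h+1}(x,\cdot)\|_1$. Backward induction bounds both sides by $CL\eta$ at every step, and also bounds $\|\hat V^1_x-V^1_*(x,\cdot)\|_1$ by $CL\eta$. Consequently,
$$\Delta^h\le8g_i+\mathrm{err}_i+CL\eta\ \text{ on }Z_i,\qquad \int\Delta^h(x,s,\hat\pi_x^h(s))\,ds\le CL\eta.\tag{3}$$
Hoeffding's inequality gives $|\hat J(x)-J^*(x)|\le C_3L\eta$. The best grid design therefore survives, and every survivor has $J^*-J^*(x)\le4C_3L\eta$.

**Sample complexity.** For any design and policy,
$$J^*-J(x,\pi)=J^*-J^*(x)+\sum_h\mathbb E\Delta^h(z^h).\tag{4}$$
By (3) and the density bound, every surviving pair is $CL\eta$-optimal. One unrestricted phase takes $\widetilde O(\eta^{-2-\kappa})$ episodes in expectation. Stopping at ten times this bound adds at most $1/10$ to the failure probability.

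**Regret.** In phase $\eta$, the designs and default policies satisfy the guarantees of phase $2\eta$. These guarantees are trivial in the first phase. During call $i$, the function $\mathrm{err}_i$ is already fixed. Every state has conditional density at most $1/b$, including after a query. Thus (3) and (4) charge $CL\eta$ per episode and a further $8g_i$ per query.

By Proposition 6.1, the phase has expected regret $\widetilde O(\eta^{-1-\bar\kappa})$. Stopping it at episode $T$ can only reduce this. With final accuracy $\eta\asymp T^{-1/(2+\bar\kappa)}$, the total is $\widetilde O(\eta^{-1-\bar\kappa}+T\eta)=\widetilde O(T^{e(\bar\kappa)})$. ∎

## Appendix D Proof of Theorem 7.2

### D.1 Reduction to Coin Tossing

Partition $\mathcal Z$ into cubes of small side $w$, with $1/w$ an integer. There are $N=w^{-d_X}$ slabs, each with $m=w^{-d_S}$ rows and $K=w^{-d_A}$ columns. For an array $\theta_Q\in\{0,\pm1\}$ and a small height $\alpha\le w^{-\nu}/|\theta|$, put
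$$\varphi=\varphi_0+\frac\alpha2\sum_Q\theta_Q\psi_Q.$$
The known function $\varphi_0$ is zero except in D.3. Let all states be uniform, let later rewards vanish, and let $R^1=c_0\,\mathrm{Bernoulli}(1/2+\varphi(z^1))$. By Lemma A.1(iii), these models are admissible for a small constant $c_0$.

If $\varphi_0=0$ and $\sigma_X$ is the fraction of rows of slab $X$ that contain a $+1$, then
$$\max_{x\in X}J^*(x)=c_0/2+c_1\alpha\sigma_X,\qquad c_1=\tfrac{c_0}2\Big(\int\chi\Big)^{d_S}.\tag{5}$$

Give cell $Q$ a coin that shows $y=\pm1$ with probability $1/2\pm\alpha\theta_Q$. One toss simulates a reward at $z\in Q$. Use the toss with probability $\psi_Q(z)/2$, and otherwise use an independent Bernoulli variable with the appropriate known mean. It therefore suffices to consider learners that observe these coins.

Suppose a slab is used in at most $mt/2$ episodes, where $t\ge\ln^2(1/w)$. Its rows arrive independently and uniformly, so with probability $1-o(1)$ each row receives at most $t$ tosses. Call a learner that obeys this limit *$t$-limited*. In each application below, $t$ grows polynomially in $1/w$.

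**Lemma D.1.** Let $\mu_0,\mu_1$ be laws of the array on one slab. Suppose no learner using $n_1$ episodes distinguishes them with advantage above $1/10$. Draw one uniformly chosen slab from $\mu_1$, and the others independently from $\mu_0$. A learner using at most $Nn_1/10$ episodes names the special slab with probability at most $1/N+1/5$.

*Proof.* Let $E_X$ be the event that the learner names $X$ or requests more than $n_1$ episodes in $X$. It can be decided from $n_1$ episodes in $X$, with the other slabs simulated. Its probability thus changes by at most $1/10$ when $X$ is switched from $\mu_0$ to $\mu_1$. When all slabs follow $\mu_0$, the average of $\Pr(E_X)$ over $X$ is at most $1/N+1/10$. ∎

**Lemma D.2.** Suppose a slab has entries in $\{0,1\}$. Let $C\alpha\le\beta\le1/4$ and $\beta K\ge\ln^2(1/w)$. Except with probability $o(1)$, a $c\beta^3K/\alpha^2$-limited learner can be simulated by reading at most $3\beta K$ entries of each row exactly.

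*Proof.* Put $t_0=\lfloor c'\beta^2/\alpha^2\rfloor$. By Pinsker's inequality, the two possible laws of $t_0$ tosses are within $\beta$ in total variation. Write them as $(1-\beta)\rho+\beta\rho_0$ and $(1-\beta)\rho+\beta\rho_1$.

Mark each entry independently with probability $\beta$. Read each marked entry and generate its first $t_0$ tosses from the appropriate $\rho_i$. Generate the first $t_0$ tosses of unmarked entries from $\rho$. Whenever an entry needs further tosses, read it. With probability $1-o(1)$, each row has at most $2\beta K$ marked entries. At most $\beta K$ entries per row need further tosses. ∎

**Lemma D.3.** Under $P_0$, let a slab be zero. Under $P_1$, let each row independently have one nonzero entry, with uniform position and sign. If $8\alpha^2t\le1$, the transcript of a $t$-limited learner satisfies
$$\mathrm{KL}(P_1\|P_0)\le64m(t\alpha^2/K)^2.$$

*Proof.* The likelihood ratio is a product $\prod_S\Lambda_S$ over rows. Let $P^S$ be $P_1$ with row $S$ set to zero. Then $\Lambda_S=dP_1/dP^S$, so $\mathbb E_1\ln\Lambda_S\le\mathbb E^S(\Lambda_S-1)^2$.

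For column $A$ of this row, let $M_A^\pm=\prod(1\pm2\alpha y)$, with the product over its tosses. Put $U_A=(M_A^++M_A^-)/2$ and $B_A=(M_A^+-M_A^-)/2$. Then $\Lambda_S=K^{-1}\sum_AU_A$. A toss in column $A$ adds $2\alpha yB_A$ to $U_A$ and $2\alpha yU_A$ to $B_A$. Under $P^S$ these processes are martingales.

At the final time, set $\mathsf u=\mathbb E^S\sum_A(U_A-1)^2$ and $\mathsf b=\mathbb E^S\sum_AB_A^2$. Both sums are submartingales, so their expectations just before any given toss of the row are at most $\mathsf u$ and $\mathsf b$. Summing squared increments over at most $t$ tosses gives
$$\mathsf u\le4\alpha^2t\,\mathsf b,\qquad \mathsf b\le4\alpha^2t(2+2\mathsf u).$$
Hence $\mathsf u\le64\alpha^4t^2$. Only one column changes at a time, so $\mathbb E^S(\Lambda_S-1)^2=\mathsf u/K^2$. Summing over rows finishes the proof. ∎

### D.2 Parts (a) and (b)

In each construction, choose $w$ so that $\alpha$ is of order $\varepsilon$ and $c_1\alpha/4>\varepsilon$.

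**The exponent $\kappa_1$.** Put $\alpha=w^{\nu_S}$. In one slab, give each row a single $1$ at an independent uniform position. Set all other entries to zero. Apply Lemma D.2 with $\beta=1/40$ to a learner that spends at most $cmK/\alpha^2$ episodes in this slab.

The returned policy defines a randomized guess for each row $S$: draw $s$ with density proportional to $\psi_S$, and report the column of its action. The gain of the policy over $c_0/2$ is at most $c_1\alpha$ times the average success probability of these guesses. Treating a guess as one more read shows that this average has expectation at most $3\beta+1/K+o(1)\le1/10$.

By Markov's inequality and (5), the output is $\varepsilon$-optimal with probability at most $1/5$. Thus $n^*(\varepsilon)\ge cmK/\alpha^2=c\alpha^{-2-\kappa_1}$.

For (b), place this array in a uniformly chosen slab. With designs fixed in advance and at most $cNmK/(10\alpha^2)$ episodes, that slab exceeds the preceding budget with probability at most $1/10$. Since $NmK=\alpha^{-d/\nu_S}$, part (b) follows.

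**The exponent $\kappa_2$.** Apply Lemma A.3 with $k=\lceil\log_2(m/w)\rceil$. Under $\mu_i$, draw each row independently from $D_i$, pad it with zeros to length $K$, and permute it uniformly. Put $\alpha=w^\nu/\sqrt{Nm\ell}$ and $\beta=1/(6\ell)$.

By Lemma D.2, $n_1=c\beta^3mK/\alpha^2$ episodes in a slab can be simulated by reading $q\le K/(2\ell)$ entries per row. The rows are independent and each is exchangeable, so we may assume that these are the first $q$ entries. The probability that more than $k$ of the $\ell$ original coordinates land there is at most
$$\binom\ell{k+1}(q/K)^{k+1}\le2^{-k}.$$
For every other permutation, the entries read have the same law under $\mu_0$ and $\mu_1$. The distinguishing advantage is therefore at most $m2^{-k}+o(1)=o(1)$.

By Hoeffding's inequality, with probability $1-o(1)$ the special slab has $\sigma_X$ at least $1/4$ larger than every other slab. By (5), an $\varepsilon$-optimal output must then name it. Lemma D.1 gives
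$$n^*(\varepsilon)\ge c\beta^3NmK/\alpha^2=\widetilde\Omega(\varepsilon^{-2-\kappa_2}).$$

**The exponent $\kappa_3$.** Put $\alpha=w^{\nu_S}$ and let $\mu_0$ be the zero slab. We use two choices of $\mu_1$. In both, $\sigma_X\ge1/4$ with probability $1-o(1)$, so the special slab must again be named.

First, fill one uniformly chosen column with ones. For a fixed column, the divergence of the null transcript from the alternative is at most $C\alpha^2$ times the expected number of tosses of that column under the null. Averaging over columns and applying Pinsker's inequality allows $n_1=cK/\alpha^2$.

Second, use the law of Lemma D.3 with $t=c\min\{1,K/\sqrt m\}/\alpha^2$. This allows $n_1=c\min\{m,K\sqrt m\}/\alpha^2$.

Taking the better choice, Lemma D.1 gives $n^*(\varepsilon)\ge cNw^{-d_\circ}/\alpha^2=c\alpha^{-2-\kappa_3}$.

**Regret.** Given an algorithm with worst-case expected regret $\mathcal R$, return the design and policy of a uniformly chosen episode. Markov's inequality gives $n^*(3\mathcal R/T)\le T$. This completes (a).

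### D.3 Part (c)

Put $\alpha=w^{\nu_S}$ and $F=w^{-(\nu-2)/\tau}\le1/w$, and set
$$\varphi_0(x,s,a)=-F^{-\tau}\sum_{i\le d_A}\sin^2\big(2\pi(Fx_i-a_i)\big).$$
Call $(x,a)$ *cheap* if every $Fx_i-a_i$ is within $w$ of $\frac12\mathbb Z$. At other points,
$$\varphi_0\le-16F^{-\tau}w^2=-16\alpha\sqrt m.$$

A pair $(X,A)$ is a *candidate* if it contains a zero of $\varphi_0$ at which $\psi_X=\psi_A=1$. As $x_i$ crosses the central half of its interval, $Fx_i$ moves by $Fw/2$. There are therefore $n_c\asymp NF^{d_A}$ candidates. A design $x$ *serves* $(X,A)$ if $x\in X$ and $(x,a)$ is cheap for some $a\in A$. Each design serves at most $C$ candidates.

The null model has $\theta=0$. The alternative for $(X,A)$ puts independent uniform signs in the $m$ cells $X\times S\times A$. Every design has two zeros of $\varphi_0$ at distance $1/2$, so it always has an action with $\varphi=0$. With probability $1-o(1)$ over the signs, the alternative thus has $J^*\ge c_0/2+c_1\alpha/4$. A design that does not serve the candidate has $\varphi\le0$ everywhere, and so loses at least $c_1\alpha/4$.

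Fix a small constant $c_3$, and then a much smaller $c_2$. Choose $w$ so that $T\le c_2n_c\sqrt m/\alpha^2\le CT$. If the null regret exceeds $c_0\alpha T$, we have the required bound. Otherwise, the expected number of episodes that are not cheap is at most $c_2n_c/\alpha^2$ under the null.

For a candidate, let $E$ be the event that either of the following occurs:

- It is served in more than $c_3\sqrt m/\alpha^2$ episodes.
- Its cells are played in more than $c_3/\alpha^2$ episodes that do not serve it.

Episodes of the second kind are not cheap. By averaging and Markov's inequality, some candidate has $\Pr(E)\le1/10$ under the null. Fix it, and stop the learner when $E$ occurs, before the next reward is revealed.

Consider a hybrid process in which the bumps are present only in episodes that serve the candidate. For the stopped learner, the divergence between the alternative and the hybrid is at most $C\alpha^2\cdot c_3/\alpha^2=Cc_3$. To compare the hybrid with the null, note that serving is decided before the state is drawn. Lemma D.3 therefore applies with one column and $t=2c_3/(\alpha^2\sqrt m)$. It bounds the total variation distance by $Cc_3+o(1)$.

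For small $c_3$, it follows that $\Pr(E)\le1/2$ under the alternative. Outside $E$, at least $T/2$ episodes do not serve the candidate, because $n_c\to\infty$. The expected regret, averaged over signs, is thus at least $c\alpha T$. Since $T\asymp\alpha^{-2-\kappa_4}$, this is $\Omega(T^{e(\kappa_4)})$. ∎
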